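# Equiangular Sources and the Worst-Case Level of Bartlett's Test: Limits on Counting Factors from a Correlation Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract and Key Words**

The null theory of the NUMFACT statistics, and the usual cutoff for Bartlett's test, treat the noise eigenvectors of a sample correlation matrix as having no preferred orientation. We determine how far this can be justified in exact arithmetic, letting the sample size grow with the model fixed. For normal data and regular loadings, the limit law is rotation invariant if and only if the loading vectors form equiangular lines whose angle is matched to the noise level. With $p$ variables and $q$ sources this forces $p\le q(q+1)/2$. For normal data and resamples of size $o(n)$, the published limits of the NUMFACT ratios are correct when $q=1$ or $p-q=2$, and fail for almost every model when $q\ge2$ and $p-q\ge3$. We then find the supremum, over all dimensions and all normal null models, of the asymptotic level of Bartlett's test with the covariance cutoff. At nominal level $1-\Phi(z)$ it equals $1-\Phi(z-1)$ if and only if $z\le2$, so a nominal 5% test has worst-case level 25.95%. For $z\le 2$ the formula extends to independent skewed sources and errors with bounded kurtosis.

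KEY WORDS: Correlation Matrix; Multiple Roots; Equiangular Lines; Bartlett's Test; NUMFACT.

## 1. INTRODUCTION

Chemical species in a receptor study occur on very different scales, so the number of sources is usually estimated from their correlation matrix. If there are $q$ sources and the error variances are proportional to the systematic variances, the smallest $p-q$ population eigenvalues coincide. For the covariance matrix of normal data such a multiple root is well understood: its sample eigenvectors are asymptotically uniform over the permitted directions, and the likelihood ratio statistic is asymptotically chi-square (Anderson 1963).

Park, Henry, and Spiegelman (NRCSE Technical Report 034; hereafter PHS) use both properties for the correlation matrix. The first underlies their Lemma 3, and through it the limiting values of the NUMFACT statistics. The second supplies their cutoff for the test of Bartlett (1951), the best traditional method in their normal-error simulations. They point out that Anderson's theorem does not apply directly (their Remark 3) and that the exact cutoff is unknown (their Section 5.1). Their derivation avoids the difficulty by assuming finite-precision arithmetic and random tie breaking.

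The correlation case has been studied one model at a time. Lawley (1956) found the asymptotic mean of Bartlett's statistic, Anderson (1963) found its weighted chi-square limit for one source, and Schott (1988) found its asymptotic variance. Schott (1996) constructed a different statistic with a chi-square limit. For general perturbation theory at multiple roots see Eaton and Tyler (1991), and for resampling see Dümbgen (1993) and Hall, Lee, Park, and Paul (2009). It is therefore known that the covariance theory can fail. To our knowledge, it has not been determined for which models it holds, or how wrong its cutoff can be.

Both answers have a geometrical explanation. Dividing by the sample standard deviations removes some error variation from the noise subspace. It also brings in variation from the sources, through the squares of the systematic parts of the variables. For regular loadings, the two effects cancel exactly when these squares, regarded as points of $L^2$, are equidistant. For normal sources this means that the loading vectors are equiangular. At the other extreme, when each variable traces one source and the errors are small, the imported variation can shift Bartlett's statistic by a full standard deviation. We prove that at nominal levels of at least $1-\Phi(2)\approx2.3\%$, no normal model in any dimension does worse.

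Section 3 states the results, Section 4 gives examples, and the Appendix contains the proofs.

## 2. NOTATION AND DEFINITIONS

Correlations do not depend on location or scale, so we write the $n$ observations as independent copies of
$$x=\sqrt{1-\theta}\,Vf+\sqrt{\theta}\,e,\qquad 0<\theta<1. \tag{1}$$
Here $V$ is a $p\times q$ matrix of rank $q\ge1$ whose rows $v_i^\top$ are unit vectors. The systematic part of variable $i$ is $s_i=v_i^\top f$. The ratio of the error standard deviation to the systematic one is $c=\{\theta/(1-\theta)\}^{1/2}$. We put
$$m=p-q\ge2,\qquad d=(m-1)(m+2)/2 .$$

The population correlation matrix is $\Re=(\rho_{ij})=(1-\theta)VV^\top+\theta I$. Let $U$ be a $p\times m$ matrix with orthonormal columns and $U^\top V=0$, and denote its rows by $u_i^\top$. Its column space is the *noise subspace*. The sample correlation matrix $R$ has eigenvalues $l_1\ge\dots\ge l_p$ and unit eigenvectors $b_1,\dots,b_p$.

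Up to a multiplier that tends to one, Bartlett's statistic is
$$T=n\Big\{m\log\Big(\frac1m\sum_{i>q}l_i\Big)-\sum_{i>q}\log l_i\Big\}.$$
Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and define $t(z)$ by $P\{\chi^2_d\le t(z)\}=\Phi(z)$. The test with the covariance cutoff and nominal level $1-\Phi(z)$ rejects when $T>t(z)$.

A star marks a quantity computed from $n'$ observations drawn from the sample with replacement, and $E^*$ is expectation given the sample. With infinitely many resamples, the NUMFACT ratios are
$$W_i=\frac{\sum_{k\le i}E^*(b_k^\top b_i^*)^2}{\sum_{k>i}E^*(b_k^\top b_i^*)^2}.$$

Finally, $\mathcal S_0$ is the $d$-dimensional space of symmetric $m\times m$ matrices of trace zero, with the Frobenius norm $\|\cdot\|$. By Lemma 1 of the Appendix, the trace-zero part of $\sqrt n\,U^\top RU/(\sqrt2\,\theta)$ converges in distribution to a Gaussian matrix $Y\in\mathcal S_0$. Its eigenvectors are the limits of $U^\top b_{q+1},\dots,U^\top b_p$. We call the model *isotropic* if $OYO^\top$ has the law of $Y$ for every orthogonal $O$. This says that the limiting eigenvectors are uniformly distributed and independent of the eigenvalue spacings, as in Anderson's theorem.

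## 3. HYPOTHESES AND ASYMPTOTIC RESULTS

The hypothesis of $q$ sources is that the eigenvalues of $\Re$ satisfy
$$H_{0q}:\quad \lambda_1\ge\dots\ge\lambda_q>\lambda_{q+1}=\dots=\lambda_p=\theta>0 .$$
Every such correlation matrix arises from (1). Unlike PHS, we allow ties among the first $q$ roots and use exact arithmetic. Limits in $n$ are taken with the model fixed. We assume B1 throughout, and B2 and B3 only where stated.

B1. The vector $f$ has mean zero, identity covariance, and finite fourth moments. The errors $e_i$ are independent of each other and of $f$, with mean zero, variance one, and a common finite excess kurtosis $\kappa$.

B2 (regular loadings). The matrices $u_1u_1^\top,\dots,u_pu_p^\top$ are linearly independent, and $(p-q)^2>p+q$.

B3. The coordinates of $f$ are independent with excess kurtoses at most $\kappa_f$, and $\kappa\le\kappa_e$. The bounds $\kappa_f,\kappa_e\ge0$ are given.

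The inequality in B2 is the strict form of the restriction on $q$ in the PHS simulations. Linear independence is the local identifiability condition of Anderson and Rubin (1956), and in this range it holds for almost every $V$ (Shapiro 1985).

**Result 1:** Under B2 the following are equivalent.

a1. The model is isotropic.

a2. $T$ converges in distribution to $\chi^2_d$.

a3. $\operatorname{Var}(s_i^2-s_j^2)=4c^4-2\kappa$ for all $i\ne j$.

Moreover, still under B2:

b1. An isotropic model has $\kappa\le2c^4$. Unless $\kappa=2c^4$, it has $p\le q(q+1)/2$.

b2. For normal data, a3 says that $(v_i^\top v_j)^2=1-c^4$ for all $i\neq j$, or equivalently that $\rho_{ij}^2=1-2\theta$. This forces $3/4\le c^4<1$.

*Remark 1.* Unit vectors with a common squared inner product span *equiangular lines*. For normal data, the dimension bound in b1 is Gerzon's bound for such lines (see Lemmens and Seidel 1973), and our proof of it follows his argument.

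The NUMFACT limits need less than isotropy, because they involve only second moments of eigenvectors. The standard remedy for a multiple root is to take resamples of size $o(n)$ (Dümbgen 1993). For the covariance matrix of normal data, Anderson's theorem and equation (5) below show that this delivers the PHS limits without any assumption on the arithmetic. For the correlation matrix it usually does not.

**Result 2:** Let the data be normal, and let $n'\to\infty$ with $n'/n\to0$. The following conclusions, taken from Lemmas 3 and 4(b) of PHS, are equivalent.

a1. $E(b_i^\top\beta)^2\to1/(p-q)$ for every $i>q$ and every unit vector $\beta$ in the noise subspace.

a2. $W_i\to(i-q)/(p-i)$ in probability for every $i$ with $q<i<p$.

Their range of validity is as follows.

b1. If $q=1$ or $p-q=2$, they hold for every $(V,\theta)$.

b2. If $q\ge2$ and $p-q\ge3$, they fail for almost every $(V,\theta)$.

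We now turn to the cutoff. Define the worst-case asymptotic level
$$\alpha^*(z)=\sup\ \lim_{n\to\infty}P\{T>t(z)\},$$
where the supremum is over all $p$, all $q$, and all models (1) satisfying B3.

**Result 3:** Let $L=1+(\kappa_f+\kappa_e)/2$.

a1. $\alpha^*(z)\ge1-\Phi(z-L)$ for every $z$.

a2. $\alpha^*(z)=1-\Phi(z-L)$ for every $z\le2$.

If $\kappa_f=\kappa_e=0$, then in addition:

b1. $\alpha^*(z)>1-\Phi(z-1)$ for every $z>2$.

b2. $\log\alpha^*(z)=-z+O(\sqrt z)$ as $z\to\infty$.

All four statements, with $L=1$, remain true when the supremum is restricted to normal data.

*Remark 2.* The upper bound in a2 holds for each finite $p$ and $q$ and involves no large-$p$ approximation. The lower bound is approached with many variables and small errors. Sensitivity of normal-theory tests to kurtosis is familiar (Muirhead and Waternaux 1980). Result 3 gives its exact worst-case cost here, and the term 1 in $L$ is the cost of standardization alone.

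## 4. EVALUATION

### 4.1 An isotropic model with the fewest possible sources

Take for $v_1,\dots,v_{28}$ the permutations of $(3,3,-1,-1,-1,-1,-1,-1)/\sqrt{24}$, written in an orthonormal basis of the seven-dimensional space they span. This is a classical equiangular system, with inner products $\pm1/3$.

Here $V^\top V=4I$, so $UU^\top=I-VV^\top/4$. The Gram matrix of the $u_iu_i^\top$ has diagonal entries $9/16$ and off-diagonal entries $1/144$, so it is nonsingular and B2 holds. For normal data with $c^4=8/9$ the model is isotropic, and $T$ converges to $\chi^2_{230}$. Since $28=7\cdot8/2$, equality is attained in Result 1(b1).

Such models are far from those used in air quality work. Result 1(b2) requires $c>0.93$, whereas $c$ is about $0.12$ to $0.20$ in the PHS simulations. At that noise level, Result 1(b1) also excludes every regular model whose errors have excess kurtosis above $0.0032$.

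### 4.2 Worst-case levels

Table 1 evaluates Result 3(a2). The column $L=1$ covers normal data, and its entries are also upper bounds for independent uniform sources with normal errors.

Table 1. Worst-case asymptotic level of Bartlett's test with the covariance cutoff

| Nominal level | $L=1$ | $L=2$ | $L=3$ |
|---|---|---|---|
| 0.100 | 0.389 | 0.764 | 0.957 |
| 0.050 | 0.260 | 0.639 | 0.912 |
| 0.025 | 0.169 | 0.516 | 0.851 |

Result 3(a1) also limits what a change of nominal level can achieve. A single nominal level that guarantees 5% for all normal models must be below 0.41%.

## 5. CONCLUSIONS AND OPEN PROBLEMS

For regular normal models, the covariance theory of a multiple root carries over to the correlation matrix only at equiangular configurations. For normal data, the weaker symmetry needed for the NUMFACT limits is automatic only with one source or two noise dimensions. The error in Bartlett's cutoff does not disappear as the noise becomes small, but it has a sharp bound that is free of the dimension.

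Result 2 concerns the limiting values of $W_i$. It does not contradict the finite-precision statement of PHS, and it does not decide how often their cutoff 2 selects the wrong number of sources. We have not found the exact value of $\alpha^*(z)$ for $z>2$, or the least favorable model for given $p$ and $q$.

## APPENDIX: PROOFS OF RESULTS 1–3

We begin with three lemmas. For a symmetric $m\times m$ matrix $A$, let $a=a(A)$ be the vector with entries $a_i=u_i^\top Au_i$. It is the diagonal of $UAU^\top$, so $\sum_ia_i=\operatorname{tr}A$ and $|a|\le\|A\|$.

The first lemma is a standard delta-method calculation, arranged for our purpose.

*Lemma 1.* The limit $Y$ exists and is centered Gaussian. Its covariance operator $K$ on $\mathcal S_0$ is positive definite and is given by
$$\langle A,KA\rangle=\|A\|^2+\frac{(1-\theta)^2}{2}\,\Gamma(a),\qquad \Gamma(a)=\operatorname{Var}\Big(\sum_ia_is_i^2\Big)+(\kappa-2c^4)|a|^2. \tag{2}$$
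Let $y_1>\dots>y_m$ and $o_1,\dots,o_m$ be the eigenvalues and unit eigenvectors of $Y$. Then $T\to\|Y\|^2$, and up to signs $(b_{q+j})_{j\le m}\to(Uo_j)_{j\le m}$, in distribution.

*Proof.* Let $S$ be the sample covariance matrix and let $\Delta$ be the diagonal part of $S-\Re$. Then
$$R=S-(\Delta\Re+\Re\Delta)/2+o_p(n^{-1/2}).$$
Since $\Re U=\theta U$, the quantity $\theta^{-1}\operatorname{tr}\{AU^\top(R-\Re)U\}$ equals, up to $o_p(n^{-1/2})$, the sample mean of $\theta^{-1}x^\top UAU^\top x-\sum_ia_ix_i^2$. This variable has mean zero and equals
$$\sum_{i\ne j}(UAU^\top)_{ij}e_ie_j+(1-\theta)\sum_ia_ie_i^2-2\sqrt{\theta(1-\theta)}\sum_ia_is_ie_i-(1-\theta)\sum_ia_is_i^2 .$$
The four terms are uncorrelated by B1. Half the sum of their variances is
$$\|A\|^2-|a|^2+\{(1-\theta)^2(1+\kappa/2)+2\theta(1-\theta)\}|a|^2+\frac{(1-\theta)^2}{2}\operatorname{Var}\Big(\sum_ia_is_i^2\Big).$$
This is (2). It is at least $2\theta(1-\theta)\|A\|^2$, because $\kappa\ge-2$. The central limit theorem now gives $Y$.

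For $i>q$, both $l_i-\theta$ and $(\Re-\theta I)b_i$ are $O_p(n^{-1/2})$. Hence $b_i=UU^\top b_i+O_p(n^{-1/2})$. Multiplying $Rb_i=l_ib_i$ by $U^\top$ gives
$$\sqrt n\,U^\top(R-\Re)U\;U^\top b_i=\sqrt n\,(l_i-\theta)\,U^\top b_i+o_p(1).$$
The vectors $U^\top b_i$ are asymptotically orthonormal, and $Y$ has distinct eigenvalues almost surely. By tightness and uniqueness of the ordered spectral decomposition, the eigenvectors converge as stated. Also $\sqrt n(l_{q+j}-\bar l)/(\sqrt2\theta)\to y_j$ jointly, where $\bar l$ is the mean of the last $m$ roots. Taylor expansion gives $T=n\sum_{i>q}(l_i-\bar l)^2/(2\theta^2)+o_p(1)$. ∎

From now on $Z$ is a standard Gaussian element of $\mathcal S_0$. Thus $\|Y\|^2$ has the law of $\langle Z,KZ\rangle$.

*Lemma 2.* Let $H$ be a positive semidefinite $p\times p$ matrix with entries in $[0,1]$ and unit diagonal, and let $Q_H=a(Z)^\top Ha(Z)$. Write $Q_H=\sum_jw_j\chi^2_{1,j}$ with independent terms and $w_j\ge0$. Then
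$$\sum_jw_j\le m-1,\qquad \max_jw_j\le m/2,\qquad EQ_H^2\le m^2-1 .$$

*Proof.* Put $P=UU^\top$, $\pi_i=P_{ii}$, and $D=\operatorname{diag}(\pi)$. The covariance matrix of $a(Z)$ is $C=(P_{ij}^2)-\pi\pi^\top/m$, and the $w_j$ are the eigenvalues of $H^{1/2}CH^{1/2}$. Define
$$M_1=\sum_jw_j,\qquad M_2=\sum_jw_j^2,\qquad \tau=\sum_{i,j}H_{ij}P_{ij}^2,\qquad \sigma=\pi^\top H\pi/m .$$
We have $\tau\le\sum_{i,j}P_{ij}^2=m$. We also have $\tau\le m\sigma$, because $P_{ij}^2\le\pi_i\pi_j$. Therefore
$$M_1=\tau-\sigma\le\tau(1-1/m)\le m-1 .$$

The matrix $(P_{ij}^2)$ has nonnegative entries and row sums $\pi_i$, so $D-(P_{ij}^2)$ is positive semidefinite. With the unit vector $\eta=(\sqrt{\pi_i/m})_i$, this gives
$$C\preceq\tilde C=D^{1/2}(I-\eta\eta^\top)D^{1/2}.$$
Replacing $C$ by $\tilde C$ produces ordered weights $\tilde w_j\ge w_j$, with sums $\tilde M_1=m-\sigma$ and $\tilde M_2$. The number $\tilde M_2$ is the squared norm of the compression of $D^{1/2}HD^{1/2}$ to $\eta^\perp$. Since $\eta^\top D^{1/2}HD^{1/2}\eta=\sigma$,
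$$\tilde M_2\le\sum_{i,j}\pi_i\pi_jH_{ij}^2-\sigma^2\le m\sigma-\sigma^2=\tilde M_1(m-\tilde M_1).$$

We may assume $M_1>0$. The function $M_1+M_2/M_1$ is nondecreasing in each weight, since its partial derivative is $1+2w_j/M_1-M_2/M_1^2\ge0$. It is at most $m$ at $\tilde w$, and hence also at $w$. Thus $M_2\le M_1(m-M_1)\le m^2/4$, which bounds the largest weight. Finally,
$$EQ_H^2=M_1^2+2M_2\le M_1(2m-M_1)\le m^2-1 .\qquad∎$$

*Lemma 3.* Let $d\ge2$, $h=\sqrt{2d}$, and $z_+=\max(z,0)$.

(a) $t'(z)/t(z)\ge2/(h+z_+)$ for all $z$.

(b) $t(z)\le d+hz+z^2$ for $z\ge0$.

*Proof.* (a) Let $F$ be the $\chi^2_d$ distribution function, let $\nu=d/2$, and put $\psi(z)=t/t'=tF'(t)/\phi(z)$. We must show that $\psi-z_+/2\le\sqrt\nu$.

Since $tF'(t)=(t/2)^\nu e^{-t/2}/\Gamma(\nu)$, where in this proof $\Gamma$ is the gamma function, differentiation gives $\psi'=\nu-t/2+z\psi$. Differentiating again and eliminating $t$ gives
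$$\psi\psi''=\psi^2+z\psi\psi'+\psi'-z\psi-\nu. \tag{3}$$

We first check $z=0$ and the two ends of the line.

- By Stirling's lower bound, $\psi(0)\le\sqrt{2\pi}\,\nu^\nu e^{-\nu}/\Gamma(\nu)\le\sqrt\nu$.
- As $z\to-\infty$, $\psi=\{tF'(t)/F(t)\}\{\Phi(z)/\phi(z)\}\to0$.
- For $z>0$, the bounds $F'/(1-F)\le1/2$ and $(1-\Phi)/\phi\le1/z$ give $\psi\le t/(2z)$. For fixed $d$ we have $t=z^2+O(\log z)$, so $\limsup_{z\to\infty}(\psi-z/2)\le0$.

If the claim failed, $\psi-z_+/2$ would therefore have a local maximum larger than $\sqrt\nu$ at some $z\ne0$, and $\psi''\le0$ there. If $z<0$, then $\psi'=0$ and the right side of (3) is $\psi^2-z\psi-\nu>0$. If $z>0$, then $\psi'=1/2$ and it is $\psi(\psi-z/2)+1/2-\nu>0$. Both cases are contradictions.

(b) We use the known comparison with the signed root of the likelihood ratio (see Harremoës 2016), and include its proof. Let
$$r(t)=\operatorname{sign}(t-d)\{t-d-d\log(t/d)\}^{1/2}.$$
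The density of $r(\chi^2_d)$ is proportional to $\phi(r)\,r/(t-d)$. The positive factor $r/(t-d)$ decreases in $t$, because
$$\frac{r^2}{(t-d)^2}=\frac1d\int_0^1\frac{u\,du}{1+u(t/d-1)}.$$
Hence $r(\chi^2_d)$ is stochastically smaller than a standard normal variable, that is, $F(t)\ge\Phi(r(t))$. At $t=d+hz+z^2$ we have $t/d\le e^{hz/d}$, so $r(t)\ge z$. ∎

*Proof of Result 1.* By B2, the map $A\mapsto a$ sends the symmetric matrices onto $\mathbb R^p$. It therefore sends $\mathcal S_0$ onto $\{a:\sum_ia_i=0\}$, with a kernel of dimension $m(m+1)/2-p>0$. We show that each of a1–a3 is equivalent to $K=I$.

If $K=I$, then a1 and a2 hold. If a1 holds, the eigenspaces of $K$ are invariant under orthogonal conjugation. This action is irreducible on $\mathcal S_0$, so $K$ is a multiple of $I$. Evaluating (2) on the kernel shows that the multiple is 1. If a2 holds, the mean and variance of $\|Y\|^2$ give $\operatorname{tr}K=\operatorname{tr}K^2=d$, so $\operatorname{tr}(K-I)^2=0$.

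By (2), $K=I$ if and only if the quadratic form $\Gamma$ vanishes whenever $\sum_ia_i=0$. For such $a$,
$$\Gamma(a)=-\tfrac12\sum_{i,j}a_ia_j\,\Gamma(\delta_i-\delta_j),$$
where the $\delta_i$ are the coordinate vectors. So $K=I$ if and only if every $\Gamma(\delta_i-\delta_j)$ is zero, which is a3.

For b1, condition a3 clearly requires $\kappa\le2c^4$. Suppose the inequality is strict and $\sum_ia_iv_iv_i^\top=0$. Taking traces gives $\sum_ia_i=0$, and we also have $\sum_ia_is_i^2=0$. Then $0=\Gamma(a)=(\kappa-2c^4)|a|^2$, so $a=0$. The $p$ symmetric $q\times q$ matrices $v_iv_i^\top$ are thus linearly independent.

For b2, normality gives $\kappa=0$ and $\operatorname{Var}(s_i^2-s_j^2)=4\{1-(v_i^\top v_j)^2\}$. Also $\rho_{ij}=(1-\theta)v_i^\top v_j$. This proves both forms of a3.

Let $g=(1-c^4)^{1/2}<1$. The matrix $VV^\top$ is singular, so $g>0$. Suppose $g>1/2$, and change signs so that $v_1^\top v_j=g$ for all $j>1$. If $v_i^\top v_j=-g$ for some pair, then $v_1,v_i,v_j$ have Gram determinant $(1+g)^2(1-2g)<0$, which is impossible. So all off-diagonal entries of $VV^\top$ equal $g$, and $VV^\top$ is nonsingular. This contradiction gives $0<g\le1/2$. ∎

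*Proof of Result 2.* Put $\Pi_j=E(o_jo_j^\top)$, so that $\sum_j\Pi_j=I$. By Lemma 1 and boundedness, a1 is equivalent to
$$\Pi_j=I/m,\qquad j=1,\dots,m. \tag{4}$$

The bootstrap central limit theorem for means of square-integrable vectors holds whenever $n,n'\to\infty$ (Bickel and Freedman 1981). We apply it to $(x,xx^\top)$. Since $n'/n\to0$, the resampled moments may be centered at their population values. The proof of Lemma 1 then applies conditionally and gives $E^*(b^*_{q+j}b^{*\top}_{q+j})\to U\Pi_jU^\top$ in probability. As $U^\top b_k\to0$ for $k\le q$,
$$\frac{W_{q+j}}{1+W_{q+j}}\longrightarrow\sum_{k\le j}o_k^\top\Pi_jo_k\quad\text{in distribution}. \tag{5}$$

Thus (4) implies a2. Conversely, $Y$ has full support, so a2 and continuity imply $\operatorname{tr}(\Pi_jJ)=j/m$ for every orthogonal projection $J$ of rank $j<m$. The sums of the $j$ largest and the $j$ smallest eigenvalues of $\Pi_j$ then agree. This gives (4) for $j<m$, and hence for $j=m$.

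For b1, the laws of $Y$ and $-Y$ agree, so $\Pi_1=\Pi_m$. This settles $m=2$. If $q=1$, sign changes make the variables exchangeable. Then $U\Pi_jU^\top$ commutes with all permutations and annihilates the constant vector. It is therefore a multiple of $UU^\top$, and (4) follows.

For b2 we first construct one model that violates (4). Let $v_1=\dots=v_m=v$ and $v_{m+1}=v_{m+2}=v'$, where $v$ and $v'$ make a small angle $\varphi>0$. Choose the other $q-2$ rows to complete a basis. Let the first $m-1$ columns of $U$ be contrasts among the first $m$ variables, and let the last be the contrast between the next two. For $A\in\mathcal S_0$,
$$\sum_ia_iv_iv_i^\top=A_{mm}(v'v'^\top-vv^\top).$$
As $\theta\to0$, the form (2) therefore tends to $\|A\|^2+2\sin^2\!\varphi\,A_{mm}^2$. The corresponding Gaussian law has density proportional to $\exp(\varepsilon Y_{mm}^2)$ with respect to the standard one. Here $\varepsilon>0$, and $\varepsilon\to0$ as $\varphi\to0$.

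Let $\xi_j$ be the last coordinate of $o_j$. At $\varepsilon=0$ the vector $\xi$ is, up to signs, uniform on the sphere and independent of the eigenvalues. From $Y_{mm}=\sum_ky_k\xi_k^2$ and $\sum_ky_k=0$ we obtain
$$E(\xi_j^2Y_{mm}^2\mid y)=\frac{2\sum_ky_k^2+8y_j^2}{m(m+2)(m+4)} .$$
The entry $(\Pi_1+\Pi_m-\Pi_2-\Pi_{m-1})_{mm}$ vanishes at $\varepsilon=0$, and its derivative there is
$$\frac{8\,E(y_1^2+y_m^2-y_2^2-y_{m-1}^2)}{m(m+2)(m+4)}.$$
The variable inside the expectation is positive when $m\ge3$. This is clear if $y_{m-1}\le0\le y_2$. If $y_{m-1}>0$, then $|y_m|>y_1>y_2\ge y_{m-1}$, and the case $y_2<0$ is symmetric. So (4) fails for small $\varphi$ and all sufficiently small $\theta$.

The admissible $V$ form a connected analytic manifold. Indeed, they are obtained by normalizing the rows of $p\times q$ matrices of full rank with no zero row, and the excluded matrices form an algebraic set of codimension $\min(q,m+1)\ge2$. Locally $U$ can be chosen analytically in $V$. The Gaussian expectation of a bounded function is analytic in a positive definite covariance. Hence $\sum_j\|\Pi_j-I/m\|^2$, which does not depend on the choice of $U$, is analytic in $(V,\theta)$. It is not identically zero, so its zero set has measure zero. ∎

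*Proof of Result 3.* We prove the upper bound in a2 first.

*Upper bound.* Let $H_{ij}=(v_i^\top v_j)^2$ and $B=\sum_ia_iv_iv_i^\top$, so that $\|B\|^2=a^\top Ha$. If the sources have excess kurtoses $\kappa_1,\dots,\kappa_q$, then by B3
$$\tfrac12\operatorname{Var}(f^\top Bf)=\|B\|^2+\tfrac12\sum_k\kappa_kB_{kk}^2\le(1+\kappa_f/2)\,a^\top Ha .$$
It follows from (2) that
$$\langle Z,KZ\rangle\le\|Z\|^2+Q,\qquad Q=(1+\kappa_f/2)Q_H+(\kappa_e/2)Q_I. \tag{6}$$
Lemma 2 applies to both $H$ and $I$. By Minkowski's inequality, $EQ^2\le L^2(m^2-1)$.

The ratio $\Omega=Q/\|Z\|^2$ depends only on the direction of $Z$, so it is independent of $\|Z\|^2\sim\chi^2_d$. Consequently
$$E\Omega^2\le L^2\omega_m^2,\qquad \omega_m^2=\frac{m^2-1}{d(d+2)} .$$
The asymptotic level is at most $EG(\Omega)$, where $G(\omega)=P\{(1+\omega)\chi^2_d>t\}$ and $t=t(z)$.

The derivative $G'(\omega)$ is proportional to $(1+\omega)^{-d/2-1}\exp[-t/\{2(1+\omega)\}]$. Logarithmic differentiation shows that $G'(\omega)/\omega$ is nonincreasing wherever
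$$t\le d+6+(d+4)\omega+2/\omega .$$
The right side is at least $d+6+2\sqrt{2d+8}$. For $z\le2$, Lemma 3(b) gives $t\le d+4+2\sqrt{2d}$. So $u\mapsto G(\sqrt u)$ is increasing and concave on $[0,\infty)$, and Jensen's inequality yields
$$EG(\Omega)\le P\{\chi^2_d>t(z)/(1+L\omega_m)\}. \tag{7}$$

It remains to remove the dimension from (7). Since $h^2=m^2+m-2$, we have $2\le m\le h\le m+1/2$, and so $m^2-1\le h^2-h+3/2$. Therefore
$$\omega_m^2\le\frac{(2h-1)^2+5}{h^2(h^2+4)}\le\frac{(2h-1)^2}{h^4},$$
where the second step uses $5h^2\le4(2h-1)^2$. It follows that
$$1+\omega_m\le1+\frac{2h-1}{h^2}\le1+\frac{2h+3}{(h+1)^2}=\Big(\frac{h+2}{h+1}\Big)^2 .$$
The function $2/(h+u_+)$ is nonincreasing in $u$. For $z\le2$ and $L\ge1$, Lemma 3(a) therefore gives
$$\log\frac{t(z)}{t(z-L)}\ge\int_{2-L}^2\frac{2\,du}{h+u_+}\ge L\int_1^2\frac{2\,du}{h+u}\ge L\log(1+\omega_m)\ge\log(1+L\omega_m).$$
Hence the right side of (7) is at most $P\{\chi^2_d>t(z-L)\}=1-\Phi(z-L)$.

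*Lower bound.* Take $q\ge2$ blocks of $k+1$ variables, with $v_i$ equal to the $j$th coordinate vector throughout block $j$. Then $m=qk$. Give the sources and errors excess kurtoses exactly $\kappa_f$ and $\kappa_e$, using normal laws when these are zero. In the limit $\theta\to0$, equality holds in (6).

Choose $U$ block diagonal. Then $Q_H$ is the sum of the squared traces of the $q$ diagonal blocks of $Z$. So $Q_H=k\chi^2_{q-1}$, and it involves only $q-1$ of the $d$ coordinates of $Z$ in a suitable orthonormal basis. The form $Q_I$ has mean $(m-1)k/(k+1)$. Its weights are at most 1 because $|a|\le\|A\|$, so its variance is at most $2m$.

Let $k\to\infty$ with $q$ fixed. Then $h/m\to1$ and $\{t(z)-d\}/h\to z$, while
$$\frac{\|Z\|^2+Q-d}{h}\longrightarrow\zeta+\Big(1+\frac{\kappa_f}2\Big)\frac{\chi^2_{q-1}}q+\frac{\kappa_e}2 \tag{8}$$
in distribution, with $\zeta$ an independent standard normal variable. For every $q$, the probability that the right side exceeds $z$ is thus a lower bound for $\alpha^*(z)$. Letting $q\to\infty$ proves a1 and completes a2.

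*Proof of b1.* From here on $\kappa_f=\kappa_e=0$. The variable $\chi^2_{q-1}/q-1$ has mean $-1/q$, second moment $2/q+O(q^{-2})$, and third absolute moment $O(q^{-3/2})$. Taylor expansion in (8) gives
$$\alpha^*(z)\ge1-\Phi(z-1)+\frac{(z-2)\,\phi(z-1)}{q}+O(q^{-3/2}).$$
For $z>2$ and large $q$ this exceeds $1-\Phi(z-1)$.

*Proof of b2.* Taking $q=2$ in (8) gives
$$\alpha^*(z)\ge\tfrac12P(\chi_1^2>2z)=e^{-z-O(\log z)}.$$

For the upper bound we use the fact that the median $t(0)$ of $\chi^2_d$ is at least $d-2/3$ (Chen and Rubin 1986). Integrating Lemma 3(a) gives $t(u)\ge t(0)(1+u/h)^2$ for $u\ge0$. Applying Lemma 3(a) again, for $u\ge1$ and $h\ge2$,
$$t'(u)\ge\Big(h-\frac4{3h}\Big)\Big(1+\frac1h\Big)\ge h\ge m .$$
Let $z\ge2$ and $z_0=\sqrt{2z}$. By (6), the asymptotic level of any model is at most
$$1-\Phi(z_0)+P\{Q_H>m(z-z_0)\}.$$
Lemma 2 gives $2w_j/m\le1$ and $\sum_jw_j\le m$. So for $0<\gamma<1$,
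$$Ee^{\gamma Q_H/m}=\prod_j(1-2\gamma w_j/m)^{-1/2}\le\prod_j(1-\gamma)^{-w_j/m}\le(1-\gamma)^{-1}.$$
Markov's inequality with $\gamma=1-1/z$ now gives $\alpha^*(z)\le e^{-z}+z\,e^{1+\sqrt{2z}-z}$.

When $L=1$, all the lower bounds above use normal data. This proves the last assertion of the result. ∎

## REFERENCES

Anderson, T. W. (1963), "Asymptotic Theory for Principal Component Analysis," *Annals of Mathematical Statistics*, 34, 122-148.

Anderson, T. W., and Rubin, H. (1956), "Statistical Inference in Factor Analysis," *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, 5, 111-150.

Bartlett, M. S. (1951), "The Effect of Standardization on a $\chi^2$ Approximation in Factor Analysis," *Biometrika*, 38, 337-344.

Bickel, P. J., and Freedman, D. A. (1981), "Some Asymptotic Theory for the Bootstrap," *Annals of Statistics*, 9, 1196-1217.

Chen, J., and Rubin, H. (1986), "Bounds for the Difference Between Median and Mean of Gamma and Poisson Distributions," *Statistics and Probability Letters*, 4, 281-283.

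Dümbgen, L. (1993), "On Nondifferentiable Functions and the Bootstrap," *Probability Theory and Related Fields*, 95, 125-140.

Eaton, M. L., and Tyler, D. E. (1991), "On Wielandt's Inequality and Its Application to the Asymptotic Distribution of the Eigenvalues of a Random Symmetric Matrix," *Annals of Statistics*, 19, 260-271.

Hall, P., Lee, Y. K., Park, B. U., and Paul, D. (2009), "Tie-Respecting Bootstrap Methods for Estimating Distributions of Sets and Functions of Eigenvalues," *Bernoulli*, 15, 380-401.

Harremoës, P. (2016), "Bounds on Tail Probabilities for Negative Binomial Distributions," *Kybernetika*, 52, 943-966.

Lawley, D. N. (1956), "Tests of Significance for the Latent Roots of Covariance and Correlation Matrices," *Biometrika*, 43, 128-136.

Lemmens, P. W. H., and Seidel, J. J. (1973), "Equiangular Lines," *Journal of Algebra*, 24, 494-512.

Muirhead, R. J., and Waternaux, C. M. (1980), "Asymptotic Distributions in Canonical Correlation Analysis and Other Multivariate Procedures for Nonnormal Populations," *Biometrika*, 67, 31-43.

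Park, E. S., Henry, R. C., and Spiegelman, C. H., "Determining the Number of Major Pollution Sources in Multivariate Air Quality Receptor Models," NRCSE Technical Report Series, No. 034.

Schott, J. R. (1988), "Testing the Equality of the Smallest Latent Roots of a Correlation Matrix," *Biometrika*, 75, 794-796.

Schott, J. R. (1996), "Eigenprojections and the Equality of Latent Roots of a Correlation Matrix," *Computational Statistics and Data Analysis*, 23, 229-238.

Shapiro, A. (1985), "Identifiability of Factor Analysis: Some Results and Open Problems," *Linear Algebra and Its Applications*, 70, 1-7.
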